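# A sharp limit on Lorentzian reductions for linearly coupled heterogeneous populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorentzian heterogeneity of width $\Delta$ acts on the average of a population of linear oscillators as a uniform damping, whatever the Hermitian coupling. Goldobin, di Volo and Torcini [Phys. Rev. Lett. 127, 038301 (2021)] proposed to extend such results to deformed Lorentzians by means of pseudo-cumulants. We determine how far this is possible uniformly over all couplings of norm at most $J$. For independent frequencies with variance $\sigma^2$ and a common density locally bounded below, the optimal weight of an arbitrarily narrow line in the averaged spectrum is exactly $\max(0,1-\sigma^2/J^2)$. Among these laws, such lines become possible precisely beyond an explicit total variation distance $\epsilon_c$ from the Lorentzian, with $\epsilon_c\simeq(2\Delta/\pi J)^2$ for $J\gg\Delta$. Beyond $\epsilon_c$, no reduction based on pseudo-cumulants is uniformly accurate, even if it uses all of them. For analytic densities with power-law tails and infinite variance, we also obtain the growth law in $J$ of the optimal lifetime.

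---

***Introduction.*** The Lorentzian distribution (LD)

$$L_\Delta(y)=\frac{\Delta}{\pi(\Delta^2+y^2)}\tag{1}$$

turns quenched disorder into damping. If $T$ is Hermitian and $V$ is diagonal with independent entries of law (1), then

$$\mathbb E\,e^{-it(T+V)}=e^{-\Delta t}e^{-itT},\qquad t\ge0 .\tag{2}$$

This is Lloyd's formula [1], in the general form proved in [2]. The same replacement of a random frequency by a complex one underlies the exact reductions of phase oscillators [3] and spiking neurons [4].

Goldobin, di Volo and Torcini [5] addressed the continuation of such results to deformed LDs. Since moments are unavailable, they expand the logarithm of the characteristic function at $k=0^+$ and call the coefficients pseudo-cumulants. They developed the method for noisy neurons, and proposed the Lloyd model and the inhomogeneous broadening of emission lines as further applications. This raises two questions. How large a deformation does (2) tolerate? Do the pseudo-cumulants detect its failure?

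Earlier work treats particular couplings. On the Bethe lattice, the density of states stays analytic for laws close to the LD [6]. For emitters coupled with strength $J$ to one cavity mode, a frequency density $\rho$ produces a linewidth of order $J^2\rho(J)$. Tails lighter than Lorentzian therefore allow *cavity protection* [7,8], although the width remains positive when $\rho>0$. For matrices in free position, Belinschi, Benaych-Georges and Guionnet [9] showed that a freely infinitely divisible law of finite variance cannot give every spectrum a positive analytic density, whereas certain heavy-tailed laws do. Their result is the closest precedent for the role of the variance below. It concerns the bulk spectrum, which does not see individual collective modes.

In this Letter we optimize over all Hermitian couplings of given norm. We construct a tree which, unlike a single cavity, supports arbitrarily narrow lines at fixed coupling strength even for Gaussian disorder. For densities locally bounded below, we prove that no coupling gives such lines more weight. This yields the exact deformation threshold and a lower bound on the error of every pseudo-cumulant reduction. The results concern linear populations and the worst case over couplings. They do not assess the neural mass equations of [5], and we do not claim that the thresholds are attained on a fixed lattice.

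***Heterogeneous populations of linear oscillators.*** A *system* consists of a finite set $X$, a Hermitian matrix $T$ on $\mathbb C^X$ with operator norm $\|T\|\le J$, and a unit vector $\phi$. Neither $T$ nor $\phi$ is random, and $J>0$. The amplitudes obey

$$i\dot\psi=H\psi,\qquad H=T+V,\qquad V=\operatorname{diag}(y_x),\qquad\psi(0)=\phi,\tag{3}$$

where the $y_x$ are independent with law $\mu$ and variance $\sigma^2\le\infty$. We call $\mu$ *regular* if it has a density $\rho$ that is bounded below by a positive constant on each bounded interval.

Random vectors are regarded as elements of $\mathcal K=L^2(\mu^X;\mathbb C^X)$, so their norms and scalar products include the disorder average. The operator $H$ is self-adjoint on $\mathcal K$. Define

$$Z_\eta(\mu,J)=\sup\big\|\mathbf 1_{[E-\eta,E+\eta]}(H)\phi\big\|^2,\qquad Z(\mu,J)=\lim_{\eta\downarrow0}Z_\eta(\mu,J),\tag{4}$$

where the supremum is over all systems and all real $E$. Thus $Z_\eta$ is the optimal weight of a line of half-width $\eta$ in the averaged spectrum.

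In the time domain, let $D(t)=\sup\|\mathbb E\,e^{-itH}\|$, again over all systems. The *optimal lifetime* $\tau(\mu,J)$ is the least $\tau\le\infty$ such that $D(t)\le5e^{-t/\tau}$ for all $t\ge0$. For the LD, (2) gives $Z_\eta=\frac2\pi\arctan(\eta/\Delta)$ and $\tau=1/\Delta$ for every $J$.

***A tree that cancels the heterogeneity.*** All our examples come from one construction, in which each level of a tree compensates the disorder of the preceding level.

**Lemma 1.** *Let $\mu$ be any law and $0<Y\le\infty$. Put $s^2=\int_{|y|\le Y}y^2d\mu$ and $p=\mu(|y|>Y)$. If $s<J$, then for all $\eta>0$ and $t\ge0$,*

$$\sqrt{Z_\eta}\ge\sqrt{1-s^2/J^2}-(1+2J/\eta)\sqrt p,\tag{5}$$

$$D(t)\ge1-2\big[s/J+(1+Jt)\sqrt p\,\big]^2 .\tag{6}$$

*Proof.* Let $X$ be the set of words of length $1,\dots,N$ in $r$ letters. The length of a word is its *level*. Words that differ only in the last letter form a *family*, and $\Pi$ is the orthogonal projection that averages over each family. Put $S|w\rangle=r^{-1/2}\sum_l|wl\rangle$ on levels below $N$, and $S=0$ on level $N$. Set

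$$B=S(1-\Pi),\qquad T=J(B+B^*).\tag{7}$$

Since $B=\Pi B(1-\Pi)$, the matrix $T$ is block off-diagonal and $\|T\|\le J$. On levels below $N$ we have $B^*B=1-\Pi$. Let $\phi$ equal $r^{-1/2}$ on level one and zero elsewhere. Then $T\phi=0$.

Let $\chi=\mathbf 1_{|V|\le Y}$ and $m=\int_{|y|\le Y}y\,d\mu$. The matrix $U=\chi V-m$ has independent centred diagonal entries of variance at most $s^2$. Define

$$\psi_1=\phi,\qquad\psi_{n+1}=-J^{-1}BU\psi_n,\qquad\psi=\sum_{n=1}^N\psi_n .$$

The vector $\psi_n$ lives on level $n$, is constant on families, and depends only on the frequencies of earlier levels. Independence therefore gives

$$\|\psi_n\|\le(s/J)^{n-1},\qquad\|\Pi U\psi_n\|\le sr^{-1/2}\|\psi_n\|,\qquad\|(1-\chi)\psi\|=\sqrt p\,\|\psi\|.$$

Since $T\psi_{n+1}=-(1-\Pi)U\psi_n$,

$$(T+U)\psi=\sum_{n<N}\Pi U\psi_n+U\psi_N,$$

and the norm of this vector tends to zero as $r,N\to\infty$.

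Put $\xi=\psi/\|\psi\|$. Then $\langle\phi,\xi\rangle=\|\psi\|^{-1}\ge\sqrt{1-s^2/J^2}$. From $(H-m)\chi\xi=(T+U)\xi-(T-m)(1-\chi)\xi$ and $|m|\le s$ we obtain

$$\|\xi-\chi\xi\|=\sqrt p,\qquad\|(H-m)\chi\xi\|\le2J\sqrt p+o(1).\tag{8}$$

Splitting $\langle\phi,\chi\xi\rangle$ according to whether $|H-m|\le\eta$ gives

$$\langle\phi,\xi\rangle\le\sqrt p+\sqrt{Z_\eta}+\eta^{-1}\|(H-m)\chi\xi\|,$$

which proves (5). The component of $\phi$ orthogonal to $\xi$ has norm at most $s/J$. Hence (8) also gives

$$\|(e^{-it(H-m)}-1)\phi\|\le2\big[s/J+(1+Jt)\sqrt p\,\big]+o(1).$$

For a unitary $W$ we have $\operatorname{Re}\langle\phi,W\phi\rangle=1-\frac12\|(W-1)\phi\|^2$, and (6) follows. ∎

***The optimal weight of an undamped line.*** For regular laws the tree cannot be improved.

**Theorem 1.** *For every regular law and every $J>0$,*

$$Z(\mu,J)=\max\Big(0,\;1-\frac{\sigma^2}{J^2}\Big).\tag{9}$$

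The lower bound is (5) with $Y=\infty$, after centring $\mu$. The upper bound is proved in Sec. I of the Supplemental Material. Its main step shows that in an extremal line the amplitude of an oscillator becomes independent of that oscillator's own frequency, as it is on the tree. Some hypothesis on $\mu$ is needed, since an atom produces a line even for $T=0$.

Formula (9) has a simple form in the variables of [5]. Suppose that the characteristic function satisfies

$$\ln F(k)=-(a-iv)k-\tfrac12(q_2+ip_2)k^2+o(k^2),\qquad k\downarrow0 .$$

Since $\sigma^2=\lim_{k\to0}(1-|F(k)|^2)/k^2$, a regular law has $Z=0$ if $a>0$, and $Z=\max(0,1-q_2/J^2)$ if $a=0$. Two pseudo-cumulants thus determine the limit $\eta\to0$. At a positive resolution $\eta$, however, all of them together are insufficient, as we now show.

***Deformed Lorentzians and their pseudo-cumulants.*** We measure deformations by the total variation distance $d(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For $0<\epsilon<1$ put

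$$\sigma_*^2(\epsilon)=\Delta^2\Big[\frac2\pi\cot\frac{\pi\epsilon}2-1+\epsilon\Big],\qquad Z_*(\epsilon)=\max\Big(0,\;1-\frac{\sigma_*^2(\epsilon)}{J^2}\Big).\tag{10}$$

The function $\sigma_*$ decreases from $\infty$ to $0$. So $Z_*(\epsilon)>0$ exactly when $\epsilon>\epsilon_c$, where

$$\sigma_*(\epsilon_c)=J,\qquad\epsilon_c\sim\Big(\frac{2\Delta}{\pi J}\Big)^2\quad\text{as }J/\Delta\to\infty .\tag{11}$$

**Theorem 2.** *Let $0<\epsilon<1$.*

*(a) If $d(\mu,L_\Delta)\le\epsilon$, then for every system and every $t\ge0$,*

$$\|\mathbb E\,e^{-itH}-e^{-\Delta t}e^{-itT}\|\le240\,\epsilon\,(1+Jt)^2 .$$

*(b) The supremum of $Z(\mu,J)$ over regular laws with $d(\mu,L_\Delta)\le\epsilon$ equals $Z_*(\epsilon)$.*

*(c) Let $\epsilon>\epsilon_c$ and $0<z<Z_*(\epsilon)$. For every $\eta>0$ there is a regular law with $d(\mu,L_\Delta)\le\epsilon$ and $Z_\eta(\mu,J)>z$ whose characteristic function equals $e^{-\Delta|k|}$ in a neighbourhood of $k=0$.*

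The proof is in Sec. II. For $J\ge\Delta$ and $\epsilon\ll\epsilon_c$, part (a) shows that Lloyd's formula remains accurate over any fixed number of damping times. The laws in (c), which depend on $\eta$, have the pseudo-cumulants of the LD at every order.

To convert (c) into an error bound, let $A(t)=\langle\phi,e^{-itH}\phi\rangle$ be the averaged amplitude of a system with weight at least $z$ in $[E-\eta,E+\eta]$. For $\theta>0$ the spectral theorem gives

$$\frac{z\theta^2}{\theta^2+\eta^2}\le\operatorname{Re}\int_0^\infty\theta e^{-\theta t+iEt}A(t)\,dt\le\theta t_0+\sup_{t\ge t_0}|A(t)|.$$

Take $\eta\ll\theta\ll1/t_0\ll\Delta$. Then $|A(t)|\ge z-o(1)$ at a time when the Lorentzian amplitude is negligible. Consequently, *any approximation of $\mathbb E\,e^{-itH}$ that uses $\mu$ only through its pseudo-cumulants, and is exact for the LD, has worst-case error at least $Z_*(\epsilon)$*. The worst case is over times, systems and laws within distance $\epsilon$. For $\epsilon=0.01$ and $J=20\Delta$ this error exceeds $0.9$. Without coupling, a deformation of that size changes the amplitude by at most $0.02$.

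***Optimal lifetimes for power-law tails.*** When $Z=0$, it remains to ask how long damping can be postponed. Write $\langle z\rangle=1+|z|$. We say that a positive function $f$ on $\mathbb R$ has *type $\beta$* if $f(y)\ge c\langle y\rangle^{-\beta}$ for some $c>0$, and $f$ extends holomorphically to a strip around $\mathbb R$ with $|f(z)|\le C\langle z\rangle^{-\beta}$. The Student density $\rho\propto(1+y^2)^{-(1+\alpha)/2}$ has type $1+\alpha$, and $\alpha=1$ is the LD.

**Theorem 3.** *Let $\mu$ have a density of type $1+\alpha$, with $0<\alpha\le3$. Then $\tau<\infty$ if $J<\sigma$, and $\tau=\infty$ if $J>\sigma$. For $\alpha\le2$ the variance is infinite and, as $J\to\infty$,*

$$\begin{aligned}\tau&\asymp1&&(0<\alpha\le1),\\ \tau&\asymp J^{2(\alpha-1)/(2-\alpha)}&&(1<\alpha<2),\\ \ln\tau&\asymp J^2&&(\alpha=2).\end{aligned}\tag{12}$$

*Here $\asymp$ denotes upper and lower bounds with constants depending only on $\mu$.*

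The proof is in Secs. III and IV. For $\alpha>1$, the single-cavity linewidth of [7] corresponds to a lifetime of order $J^{\alpha-1}$. At $\alpha=3/2$ the tree improves this from $J^{1/2}$ to the optimal order $J^2$.

***Conclusions.*** The divergence of the variance obstructs ordinary expansions around the LD, but among regular laws it is exactly the condition that excludes undamped lines at every coupling strength. At a given strength $J\gg\Delta$, this protection depends on a fraction of about $(2\Delta/\pi J)^2$ of the population. Those oscillators can be displaced without changing any pseudo-cumulant. An extension of Lloyd's formula beyond $\epsilon_c$ must therefore use more information about the law, or restrict the coupling. We have not determined whether damping is exponential throughout $J<\sigma$ for lighter tails, such as Gaussian ones. Theorem 1 shows only that no undamped line exists there.

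---

# Supplemental Material

We repeatedly use the Dyson expansion

$$e^{-itH}=\sum_{n\ge0}(-i)^n\int_{t_0+\dots+t_n=t,\ t_i\ge0}e^{-it_nV}T\cdots Te^{-it_0V},\tag{S1}$$

whose $n$th term has norm at most $(Jt)^n/n!$.

## I. Upper bound on the weight of an undamped line

We use the augmented space notation of [10]. Write $\mathcal K=\mathbb C^X\otimes\mathfrak h^{\otimes X}$ with $\mathfrak h=L^2(\mu)$. For an operator $A$ on $\mathfrak h$, let $A_x$ be its action on the factor $x$, and set

$$\widehat A=\sum_x|x\rangle\langle x|\otimes A_x .\tag{S2}$$

This map preserves products, adjoints and norms. If $M$ is multiplication by $y$, then $V=\widehat M$.

Let $e\in\mathfrak h$ be the constant function $1$, and put $P=|e\rangle\langle e|$, $Q=1-P$ and $\mathcal N=\sum_xQ_x$. The operator $\mathcal N$ has nonnegative integer spectrum, commutes with $T$, and annihilates $\phi$. Every $\widehat A$ changes $\mathcal N$ by at most one.

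Assume $Z>0$. Choose systems, energies $E_j$ and widths $\eta_j\to0$ such that $\psi_j=\mathbf 1_{|H-E_j|\le\eta_j}\phi_j$ satisfies

$$\|\psi_j\|^2=\langle\phi_j,\psi_j\rangle\to Z,\qquad\|(H-E_j)\psi_j\|\le\eta_j .\tag{S3}$$

We omit the index $j$ on operators. Note that $\|(V-E_j)\psi_j\|\le J+\eta_j$. If $|E_j|\to\infty$ along a subsequence, then $\|\mathbf 1_{|V|\le Y}\psi_j\|\to0$ along it. This would give $Z\le\mu(|y|>Y)^{1/2}$ for every $Y$, which is impossible. Hence $E_j$ is bounded and $\|V\psi_j\|\le C$.

**Step 1: compactness.** For $\theta>0$ let

$$\psi_j^\theta=i\theta(E_j+i\theta-H)^{-1}\phi_j=\theta\int_0^\infty e^{-\theta t+iE_jt}e^{-itH}\phi_j\,dt .$$

Splitting the spectrum at $|H-E_j|=\eta_j$ and $|H-E_j|=\sqrt\theta$ gives, for large $j$,

$$\|\psi_j^\theta-\psi_j\|^2\le(\eta_j/\theta)^2+\big(Z_{\sqrt\theta}-\|\psi_j\|^2\big)+\theta .$$

Because the sequence is extremal,

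$$\lim_{\theta\to0}\limsup_j\|\psi_j^\theta-\psi_j\|=0 .\tag{S4}$$

The term of order $l$ in (S1), applied to $\phi_j$, lies in the subspace $\mathcal N\le l+1$. Therefore

$$\|\mathbf 1_{\mathcal N>n}e^{-itH}\phi_j\|\le\min\Big\{1,\sum_{l\ge n}(Jt)^l/l!\Big\}.$$

Dominated convergence in $t$, followed by (S4), yields

$$\lim_{n\to\infty}\limsup_j\|\mathbf 1_{\mathcal N>n}\psi_j\|=0 .\tag{S5}$$

Next, with $G=(E_j+i\theta-H)^{-1}$ we have $\partial_{y_x}\psi_j^\theta(x)=G_{xx}\psi_j^\theta(x)$ and $|G_{xx}|\le1/\theta$. Changing $y_x$ by at most $\ell$ thus changes $\psi_j^\theta(x)$ by at most $(e^{\ell/\theta}-1)|\psi_j^\theta(x)|$. Partition $[-Y,Y]$ into intervals of length at most $\ell$, and let $R$ be the finite-rank projection in $\mathfrak h$ onto the span of their indicators. Then

$$\|(1-\widehat R)\psi_j\|\le C/Y+\|\psi_j-\psi_j^\theta\|+e^{\ell/\theta}-1 .\tag{S6}$$

The upper limit of the right side can be made arbitrarily small by choosing $Y$, then $\theta$, then $\ell$.

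Define positive operators $\varrho_j$ on $\mathfrak h$, of trace at most one, by $\operatorname{Tr}(\varrho_jA)=\langle\psi_j,\widehat A\psi_j\rangle$. The trace norm of $\varrho_j-R\varrho_jR$ is at most $2\|(1-\widehat R)\psi_j\|$. By (S6) we may pass to a subsequence along which $\varrho_j\to\varrho$ in trace norm.

**Step 2: a virial identity.** Let $u\in\mathfrak h$ be a compactly supported unit vector orthogonal to $e$, and put $A=|u\rangle\langle u|$. Then $A$ preserves the domain of $M$, and $[M,A]$ is bounded. For $0<\delta<1$ set

$$\Gamma=\prod_x(1-\delta A_x),\qquad\Gamma'=\sum_x|x\rangle\langle x|\otimes\prod_{x'\ne x}(1-\delta A_{x'}).$$

The self-adjoint contraction $\Gamma$ commutes with $T$, so $[H,\Gamma]=-\delta\,\widehat{[M,A]}\,\Gamma'$. By (S3), $|\langle\psi_j,[H,\Gamma]\psi_j\rangle|\le2\eta_j$.

The $A_x$ and $Q_x$ are commuting projections with $A_x\le Q_x$. Hence $\Gamma'$ commutes with $\mathcal N$, and $0\le1-\Gamma'\le\min(1,\delta\mathcal N)$. It follows that

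$$|\operatorname{Tr}(\varrho_j[M,A])|\le2\eta_j/\delta+\|[M,A]\|\big(\delta n+\|\mathbf 1_{\mathcal N>n}\psi_j\|\big).$$

Let $j\to\infty$, then $\delta\to0$, then $n\to\infty$, using (S5). We find $\operatorname{Tr}(\varrho[M,A])=0$. By polarization,

$$\langle Mu,\varrho v\rangle=\langle u,\varrho Mv\rangle\quad\text{for all compactly supported }u,v\perp e .\tag{S7}$$

**Step 3: $\varrho$ is a multiple of $P$.** Write $\varrho=\sum_i|k_i\rangle\langle k_i|$ and $K(y,y')=\sum_ik_i(y)\overline{k_i(y')}$. Since $\mu$ is regular, $\sum_i|k_i|^2$ is locally Lebesgue integrable. Regularity also allows us to take $u=w_1'/\rho$ and $v=w_2'/\rho$ in (S7), for any $w_1,w_2\in C_c^\infty(\mathbb R)$. Thus, as distributions,

$$\partial_y\partial_{y'}\big[(y-y')K(y,y')\big]=0 .\tag{S8}$$

For $0\le g\in C_c^\infty$ put $K_g(y,y')=\int g(s)K(y+s,y'+s)\,ds$. This is the Gram kernel of the vectors $(\sqrt g\,k_i(y+\cdot))_i\in L^2(\mathbb R;\ell^2)$, which depend continuously on $y$. So $K_g$ is continuous and positive semidefinite. It also satisfies (S8).

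Consequently $(y-y')K_g$ is a function of $y$ plus a function of $y'$. It vanishes on the diagonal, so

$$(y-y')K_g(y,y')=f(y)-f(y'),\qquad f(0)=0 .$$

Here $f'(y)=K_g(y,y)$ is nonnegative and smooth, being a mollification of $\sum_i|k_i|^2$.

It is a classical fact of Loewner's theory [11] that such an $f$ is linear, and we include the argument. With $c=f'(0)$, the Cauchy–Schwarz inequality for $K_g$ reads $f(y)^2/y^2\le cf'(y)$. If $c=0$, then $f=0$. Otherwise $f(y)$ has the sign of $y$, and

$$\varphi(y)=\frac1y-\frac c{f(y)}$$

extends continuously through zero and is nondecreasing. Moreover $\varphi(y)\le1/y$ for $y>0$, and $\varphi(y)\ge1/y$ for $y<0$. Hence $\varphi\equiv0$ and $f(y)=cy$.

Every $K_g$ is therefore constant. Letting $g$ approach a point mass at zero shows that $K$ is constant almost everywhere. Thus $\varrho$ is a multiple of $P$, and

$$\|\widehat Q\psi_j\|^2=\operatorname{Tr}(\varrho_jQ)\to0 .\tag{S9}$$

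**Step 4: a geometric series.** Let $m_Y$ be the mean of $\mu$ conditioned on $[-Y,Y]$. Put

$$s^2=\int_{|y|\le Y}(y-m_Y)^2d\mu,\qquad u=s^{-1}(y-m_Y)\mathbf 1_{|y|\le Y},\qquad A_-=|e\rangle\langle u| .$$

Then $A_-(M-E_j)=sP+A_-(M-E_j)Q$, where $A_-(M-E_j)$ extends to an operator bounded uniformly in $j$. Applying $\widehat{A_-}$ to $(H-E_j)\psi_j$ and using (S3) and (S9), we get

$$\|s\psi_j+\widehat{A_-}T\psi_j\|\to0 .$$

The operator $\widehat{A_-}T$ has norm at most $J$ and lowers $\mathcal N$ by exactly one. Hence, for each $n$,

$$s\|\mathbf 1_{\mathcal N=n}\psi_j\|\le J\|\mathbf 1_{\mathcal N=n+1}\psi_j\|+o(1).$$

Also $\|\mathbf 1_{\mathcal N=0}\psi_j\|\ge\langle\phi_j,\psi_j\rangle\to Z$. Summing the squares over $n$ and using Fatou's lemma gives

$$Z\ge Z^2\sum_{n\ge0}(s/J)^{2n}.$$

So $s<J$ and $Z\le1-s^2/J^2$. Finally,

$$s^2=\frac1{2\mu([-Y,Y])}\iint_{[-Y,Y]^2}(y-y')^2\,d\mu\,d\mu\;\longrightarrow\;\sigma^2\qquad(Y\to\infty),$$

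also when $\sigma=\infty$. Thus $Z>0$ implies $Z\le1-\sigma^2/J^2$, which completes the proof of Theorem 1. ∎

## II. Deformations of the Lorentzian distribution

**Proof of Theorem 2(a).** We use the polynomial method, in the spirit of [12]. Markov's inequality states that a polynomial of degree $n$ bounded by $1$ on $[0,1]$ has derivative bounded there by $2n^2$.

With $\epsilon'=d(\mu,L_\Delta)$, there are probability laws $\mu_0,\nu,\nu'$ such that

$$\mu=(1-\epsilon')\mu_0+\epsilon'\nu,\qquad L_\Delta=(1-\epsilon')\mu_0+\epsilon'\nu'.$$

Let $f(p)$ be a matrix element of $\mathbb E\,e^{-itH}$ between fixed unit vectors, computed for the law $(1-p)\mu_0+p\nu$. Then $|f|\le1$ on $[0,1]$.

A path of order $n$ in (S1) visits at most $n+1$ sites. So the $n$th term of $f$ is a polynomial in $p$ of degree at most $n+1$. For $n>N=\lfloor2eJt\rfloor$ it is bounded on $[0,1]$ by $(Jt)^n/n!\le2^{-n}$. The sum of the terms with $n\le N$ is therefore bounded by $2$. Markov's inequality gives

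$$|f'(p)|\le4(N+1)^2+\sum_{n\ge1}2(n+1)^22^{-n}=4(N+1)^2+22\le120(1+Jt)^2 .$$

The same holds with $\nu'$ in place of $\nu$. Comparing both $\mu$ and $L_\Delta$ with $\mu_0$ and using (2) proves (a).

**Proof of (b).** Rescale so that $\Delta=1$, and write $L=L_1$. The number $Y_\epsilon=\cot(\pi\epsilon/2)$ satisfies $L(|y|>Y_\epsilon)=\epsilon$. Among intervals of given length, the centred one has the largest Lorentzian mass. So if $d(\mu,L)\le\epsilon$, then for every $m$,

$$\int(y-m)^2d\mu\ge\int_0^{Y_\epsilon}2r\,\big[L(|y|>r)-\epsilon\big]\,dr=\int_{|y|\le Y_\epsilon}y^2L(y)\,dy=\sigma_*^2(\epsilon).$$

For regular $\mu$, Theorem 1 gives $Z\le Z_*(\epsilon)$.

Conversely, take $\epsilon'<\epsilon$ and $Y=Y_{\epsilon'}$. Move the mass of $L$ outside $[-Y,Y]$ uniformly to a short interval centred at zero. This gives an even density $\rho_0$ supported in $[-Y,Y]$, with $d(\rho_0,L)=\epsilon'$. Its variance $\sigma_0^2$ can be made arbitrarily close to $\sigma_*^2(\epsilon)$. Mixing in a small Gaussian component makes the law regular, with arbitrarily small changes of distance and variance. Theorem 1 then proves (b).

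**Proof of (c).** Fix $\rho_0$ and $Y$ as above, with $1-\sigma_0^2/J^2>z$. We first restore the Lorentzian tails. For large $R_1>\max(1,Y)$ let

$$\rho_1=(1-q)\rho_0+R_1^{-1}L\,\mathbf 1_{|y|\le R_1}+L\,\mathbf 1_{|y|>R_1},$$

with $q$ fixed by normalization. Then $\rho_1\ge L/R_1$, and $\rho_1\to\rho_0$ in $L^1$ as $R_1\to\infty$. The function $w=\rho_1-L$ is supported in $[-R_1,R_1]$ and satisfies $\int w=\int yw=0$.

We next cancel all the remaining changes of the pseudo-cumulants at once. Let $\zeta$ be a real even Schwartz function whose Fourier transform equals one near zero. Put $\zeta_R(y)=R^{-1}\zeta(y/R)$ and

$$\rho=\rho_1-w*\zeta_R=L+(w-w*\zeta_R).$$

The Fourier transform of $\rho$ equals $e^{-|k|}$ near zero. For $R\ge R_1$, Taylor's formula and the two vanishing moments of $w$ give

$$|w*\zeta_R(y)|\le C_wR^{-3}(1+|y|/R)^{-2}\le C_wR^{-1}\langle y\rangle^{-2}.$$

For large $R$, therefore, $\rho\ge L/(2R_1)$, and $\rho$ is a regular probability density.

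Choosing first $R_1$ and then $R$ large makes $\|\rho-\rho_0\|_1$ arbitrarily small. In particular $d(\rho,L)\le\epsilon$. In Lemma 1, with our fixed $Y$, we then have $s\to\sigma_0$ and $p\to0$. For any prescribed $\eta$, inequality (5) eventually gives $Z_\eta>z$. ∎

## III. Representation by damped auxiliary modes

**Lemma 2.** *If $f$ has type $\beta\in(0,2]$, then for small $\kappa>0$ there is a continuous $g$ with $f=L_\kappa*g$ and $f/2\le g\le2f$.*

*Proof.* Define the real function

$$g(y)=f(y+i\kappa)+f(y-i\kappa)-(L_\kappa*f)(y).$$

In Fourier variables, the identity $L_\kappa*g=f$ reads $e^{-\kappa|k|}(2\cosh\kappa k-e^{-\kappa|k|})=1$. To justify it, replace $f(z)$ by $f(z)e^{-\delta z^2}$ and let $\delta\downarrow0$ by dominated convergence.

Cauchy's estimates give $|f''(z)|\le C\langle z\rangle^{-\beta}$ in a smaller strip. Hence

$$|g(y)-f(y)|\le C\kappa^2\langle y\rangle^{-\beta}+\frac\kappa\pi\int_0^\infty\frac{|f(y+s)+f(y-s)-2f(y)|}{s^2}\,ds\le C'\kappa\langle y\rangle^{-\beta}.$$

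For $s\le1$ we used the bound on $f''$. For $s>1$ we used $\int\langle s\rangle^{-2}\langle y-s\rangle^{-\beta}ds\le C\langle y\rangle^{-\beta}$, which follows for $0<\beta\le2$ by splitting at $|y-s|=|y|/2$. The lower bound on $f$ finishes the proof. ∎

For $\alpha\le1$ the lemma applies to $\rho$ itself. For larger $\alpha$ we apply it to the self-energy, whose spectral density is heavier by two powers of $y$.

**Lemma 3.** *Let $\rho$ be a centred probability density of type $1+\alpha$, with $1<\alpha\le3$. There are $\kappa>0$ and a continuous $g\asymp\langle y\rangle^{1-\alpha}$ with $\int g=\sigma^2$ such that, for $\operatorname{Im}z>0$,*

$$h(z):=\int\frac{\rho(y)\,dy}{z-y}=\frac1{z+\Sigma(z)},\qquad\Sigma(z)=\int\frac{g(y)\,dy}{y-i\kappa-z}.\tag{S10}$$

*Proof.* Moving the contour to $\mathbb R-ir$, with $r$ small, continues $h$ to $\operatorname{Im}z\ge-r/2$. In that half-plane, dominated convergence gives

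$$zh(z)-1=\int_{\mathbb R-ir}\frac{y\rho(y)}{z-y}\,dy\to0\qquad(|z|\to\infty).$$

On the real axis, $\operatorname{Im}h=-\pi\rho\ne0$. So $|h(z)|\asymp\langle z\rangle^{-1}$ in a thinner strip, and

$$f(z)=\frac{\rho(z)}{h(z)\overline{h(\bar z)}}$$

has type $\alpha-1$.

The function $\Sigma=1/h-z$ is analytic across the real axis, where $\operatorname{Im}\Sigma=\pi f$. In the upper half-plane,

$$\operatorname{Im}\Sigma(z)=\operatorname{Im}z\;\operatorname{Var}[(z-y)^{-1}]\,/\,|h(z)|^2\ge0 .$$

Take $z=i\theta$ with $\theta\to\infty$, and let $\xi=zy/(z-y)$. Then $\xi\to y$ and $|\xi|\uparrow|y|$, so

$$\Sigma(z)=-\frac{\mathbb E\xi}{zh(z)}\to0,\qquad\theta\operatorname{Im}\Sigma(z)=\frac{\operatorname{Var}\xi}{|zh(z)|^2}\to\sigma^2 .$$

Since $\int f/\langle y\rangle<\infty$, the Herglotz representation reduces to $\Sigma(z)=\int f(y)(y-z)^{-1}dy$, with $\int f=\sigma^2$. Inserting $f=L_\kappa*g$ from Lemma 2 gives (S10). ∎

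## IV. Optimal lifetimes

**Lower bounds.** If $\tau<\infty$, every averaged spectral measure has density at most $5\tau/\pi$, and so $Z=0$. Theorem 1 therefore gives $\tau=\infty$ for $J>\sigma$.

If $D(t)\ge1/2$, then $\tau\ge t/\ln10$. Taking $T=0$ shows that $\tau$ is bounded below independently of $J$. For $1<\alpha\le2$, choose $Y$ in Lemma 1 so that $s=J/4$. By (6), $D(t)\ge1/2$ whenever $(1+Jt)\sqrt p\le1/4$. For large $J$ this gives $\tau\ge c/(J\sqrt p)$, where $p\asymp Y^{-\alpha}$. We have $J^2\asymp Y^{2-\alpha}$ if $\alpha<2$, and $J^2\asymp\ln Y$ if $\alpha=2$. The lower bounds in (12) follow.

**Upper bound for $\alpha\le1$.** By Lemma 2, each frequency is the sum of a variable of law $L_\kappa$ and an independent variable. Conditioning on the latter and using (2) gives $D(t)\le e^{-\kappa t}$.

**Upper bounds for $1<\alpha\le3$.** We replace the disorder by damped modes, as in the pseudomode method [13]. We then prove a gap for the enlarged generator, a strategy used for Markovian potentials in [14]. We need the following case of Wei's theorem [15]. If $\mathcal H$ is a bounded operator on a Hilbert space with $\operatorname{Im}\langle\psi,\mathcal H\psi\rangle\le0$ for all $\psi$, then for $t\ge0$,

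$$\|e^{-it\mathcal H}\|\le e^{\pi/2-\gamma t},\qquad\gamma=\inf_{E\in\mathbb R,\ \|\psi\|=1}\|(\mathcal H-E)\psi\|.\tag{S11}$$

*The enlarged generator.* Centre $\mu$ and take $g,\kappa$ from Lemma 3. Suppose that $g=g_1+s_0^2L_Y$ with $g_1\ge0$. The parameters will be chosen below, and $s_0=0$ is allowed. Then

$$\Sigma(z)=\int\frac{\lambda(d\omega)}{\omega-z},$$

where $\lambda$ has density $g_1$ on the line $\mathbb R-i\kappa$ and an atom of mass $s_0^2$ at $-i(Y+\kappa)$. We have $g\in L^p$ for some $1<p<\infty$, and $s_0^2/Y\le\pi g(0)$. Hölder's inequality therefore gives

$$\int\frac{\lambda(d\omega)}{|\omega-E|}\le C_0,\qquad\int\frac{\lambda(d\omega)}{|\omega-E|^2}\le\frac{C_0}\kappa\qquad(E\in\mathbb R),\tag{S12}$$

with $C_0$ depending only on $\mu$.

Let $\lambda_n$ be the restriction of $\lambda$ to $|\omega|\le n$, and let $\Sigma_n$ be its transform. Now take $\mathfrak h=\mathbb Ce\oplus L^2(\lambda_n)$, with $e$ a unit vector, $P=|e\rangle\langle e|$ and $Q=1-P$. Let $b\in L^2(\lambda_n)$ be the constant function $1$, let $\Omega$ be multiplication by $\omega$, and put

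$$M=\begin{pmatrix}0&\langle b|\\|b\rangle&\Omega\end{pmatrix}.$$

Then $\langle e,(z-M)^{-1}e\rangle=1/(z+\Sigma_n(z))$. In the upper half-plane, $\Sigma_n$ is bounded and has nonnegative imaginary part. So this function is the Cauchy transform of a probability law $\mu_n$. Since $\Sigma_n\to\Sigma$ pointwise, $\mu_n\to\mu$ weakly. Uniqueness of Laplace transforms gives

$$\langle e,e^{-ikM}e\rangle=\int e^{-iky}d\mu_n(y),\qquad k\ge0 .$$

Define $\mathcal H=T+\widehat M$ on $\mathbb C^X\otimes\mathfrak h^{\otimes X}$, as in (S2). The compression of $e^{-it\mathcal H}$ to $\mathbb C^X\otimes e^{\otimes X}$ equals $\mathbb E_{\mu_n}e^{-itH}$. Indeed, in both Dyson expansions a path that spends total time $\ell_x$ at each site $x$ receives the factor $\prod_x\langle e,e^{-i\ell_xM}e\rangle$.

For each fixed system, $\mathbb E_{\mu_n}e^{-itH}\to\mathbb E_\mu e^{-itH}$. Since $e^{\pi/2}<5$, a lower bound on $\gamma$ that is uniform over systems and large $n$ is also a lower bound on $1/\tau$.

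*The gap.* Put $\Theta=0\oplus|\operatorname{Im}\omega|$, so that $\Theta\ge\kappa Q$. Then $\operatorname{Im}\langle\psi,\mathcal H\psi\rangle=-\langle\psi,\widehat\Theta\psi\rangle$, and (S11) applies. Suppose that $\|\psi\|=1$ and $\delta=\|(\mathcal H-E)\psi\|\le\kappa/2$. Then

$$\|\widehat\Theta^{1/2}\psi\|^2\le\delta,\qquad\|\widehat P\psi\|\ge1-\delta/\kappa\ge\tfrac12,\qquad\|(\widehat M-E)\psi\|\le J+\delta .\tag{S13}$$

The vector $w=e-(\Omega^*-E)^{-1}b$ satisfies

$$\langle w|(M-E)=-(E+\Sigma_n(E))\langle e| .$$

By (S12), $\|w\|^2\le1+C_0/\kappa$ and $|\Sigma_n(E)|\le C_0$. Applying $\widehat{|e\rangle\langle w|}$ to $(\widehat M-E)\psi$ and using (S13) shows that $|E|\le C_1(1+J)$, where $C_1$ depends only on $\mu$.

Let $I$ be a bounded subset of the support of $\lambda$ with $s^2=\lambda(I)>J^2$, and take $n$ so large that $|\omega|\le n$ on $I$. The unit vector $u=\mathbf 1_I/s$ satisfies

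$$\langle u|(M-E)=s\langle e|+\langle u|(\Omega-E).$$

Applying $\widehat{|e\rangle\langle u|}$ in the same way gives

$$s(1-\delta/\kappa)\le J+\delta+\Lambda\sqrt\delta,\qquad\Lambda=\sup_{\omega\in I}\frac{|\omega|+C_1(1+J)}{|\operatorname{Im}\omega|^{1/2}}.$$

Consequently

$$\frac1\tau\ge\min\Big\{\frac\kappa2,\ \frac{s-J}{2(1+s/\kappa)},\ \frac{(s-J)^2}{4\Lambda^2}\Big\}.\tag{S14}$$

*Choice of $I$.* If $J<\sigma$, take $s_0=0$ and $I=[-Y,Y]-i\kappa$. Since $\int g=\sigma^2$, a large $Y$ gives $s>J$. Hence $\tau<\infty$.

If $\alpha=2$ and $J\ge1$, then $g\asymp\langle y\rangle^{-1}$, and the same choice reaches $s=2J$ with $Y\le e^{CJ^2}$. Inequality (S14) gives $\ln\tau\le C'J^2$.

If $1<\alpha<2$ and $J\ge1$, we use the atom. For $Y\ge1$ one has $L_Y(y)\le Y^{\alpha-2}\langle y\rangle^{1-\alpha}$. We may therefore take $s_0=2J$ and $Y=CJ^{2/(2-\alpha)}$, with $C$ large enough that $g_1\ge0$. For $I=\{-i(Y+\kappa)\}$ we have $s=2J$ and $\Lambda^2\le C'Y$. Then (S14) gives

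$$\tau\le C''\,Y/J^2=O\big(J^{2(\alpha-1)/(2-\alpha)}\big).$$

This matches the lower bound and completes the proof of Theorem 3. ∎
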